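# APPROXIMATE DISCRETE MAXIMUM PRINCIPLE WITH BOUNDEDLY MANY EXCEPTIONAL STEPS FOR NONCONVEX LIPSCHITZIAN CONTROL PROBLEMS WITH DELAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time control problems with stepsize $h$, state delays, an arbitrary control set, bounded Lipschitzian dynamics, and Lipschitzian cost and inequality constraints on terminal and intermediate states. No convexity is assumed. We prove that every optimal control admits multipliers such that, for each $\varepsilon\ge C\sqrt h$, the maximum condition holds up to $\varepsilon$ at all but $C/\varepsilon$ steps. Subgradients are taken within distance $C\sqrt h$ of the optimal trajectory, and the adjoint system has a residual of the same order. The constant $C$ is independent of $h$, the delays, the control set, and the number of constraints. For $C^{1,1}$ dynamics and semiconcave cost and constraints, the adjoint system is exact and the supergradients can be prescribed arbitrarily. The orders $\sqrt h$ and $1/\varepsilon$ are sharp. For $C^{1,1}$ dynamics, allowed to vary with $h$, we also characterize the Lipschitzian terminal costs that never produce exceptional steps in free-endpoint Bolza problems, and we give an arithmetic condition that excludes such steps under smooth endpoint inequalities.

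**Key words and phrases.** Optimal control, discrete approximations, time delays, approximate maximum principle, hidden convexity, state constraints, subdifferentials and superdifferentials.

## 1 Introduction

This paper asks how much of the maximum principle survives in discrete time when both convexity and smoothness are dropped. We work with the following Mayer problem $(P)$:

$$\text{minimize }\ \varphi_0(x(t_1)) \tag{1.1}$$

over processes $\{x(\cdot),u(\cdot)\}$ subject to

$$x(t+h)=x(t)+hf(t,\xi(t),u(t)),\quad u(t)\in U,\quad t\in T:=\{t_0,t_0+h,\dots,t_1-h\}, \tag{1.2}$$

$$x(t)=c(t)\in\mathbb R^n,\quad t\le t_0, \tag{1.3}$$

$$\varphi_i(x(\theta_i))\le0,\quad i=1,\dots,m. \tag{1.4}$$

Here $0<h\le1$, the set $U$ is nonempty, and $\xi(t):=(x(t-\tau_0),\dots,x(t-\tau_r))$, where $0=\tau_0<\dots<\tau_r$ are multiples of $h$. The times $\theta_i$ belong to $\{t_0+h,\dots,t_1\}$, and we put $\theta_0:=t_1$. Since $m$ may be of order $1/h$, condition (1.4) covers pointwise state constraints as well as endpoint constraints.

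Our *standing assumption* is that, for some $M,\ell>0$ and $L\ge0$,

$$|f(t,\xi,u)|\le M,\qquad |f(t,\xi,u)-f(t,\xi',u)|\le L\max_j|\xi_j-\xi_j'|,\qquad |\varphi_i(x)-\varphi_i(x')|\le\ell|x-x'|. \tag{H}$$

Nothing is required of $f$ as a function of $(t,u)$.

Let $H(t,p,\xi,u):=\langle p,f(t,\xi,u)\rangle$. Given an optimal process $\{\bar x(\cdot),\bar u(\cdot)\}$ and an adjoint trajectory $p(\cdot)$, define the *defect*

$$\delta(t):=\sup_{u\in U}H(t,p(t+h),\bar\xi(t),u)-H(t,p(t+h),\bar\xi(t),\bar u(t)),\quad t\in T. \tag{1.5}$$

The discrete maximum principle asserts that $\delta\equiv0$. In general it needs some convexity of the velocity sets, which continuous time supplies for free [5, 7, 13]. For delayed systems with smooth dynamics and nonsmooth costs, Mordukhovich and Shvartsman [10] proved it in a subdifferential and a superdifferential form. The second form holds for every Fréchet supergradient of the cost. In both forms the maximum is shown to be global for convex velocity sets.

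The usual substitute for nonconvex systems is the *approximate maximum principle* (AMP), which asserts that $\max_t\delta(t)\to0$ as $h\downarrow0$. It is due to Gabasov and Kirillova for smooth free-endpoint problems; see [5]. Mordukhovich [8] extended it to smooth endpoint constraints under two further hypotheses. The optimal controls must be *proper*, and equality constraints must be relaxed by a tolerance $\eta_h$ with $\eta_h/h\to\infty$.

Mordukhovich and Shvartsman [11] showed that hypotheses of this kind are essential and that the expected subdifferential form of the AMP is false for nonsmooth costs. They also proved a superdifferential form, with delays, for a special class of costs. The closest earlier work is their paper [12], which gives an AMP for nonsmooth objectives and endpoint constraints. To our knowledge, none of these results allows nonsmooth dynamics or state constraints, or bounds the number of steps at which the maximum condition fails.

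Our main result is that under (H) alone the multipliers can be chosen so that

$$\sum_{t:\ \delta(t)>C\sqrt h}\delta(t)\le C. \tag{1.6}$$

Although $T$ contains about $1/h$ steps, *the number of steps with defect above any fixed level stays bounded as $h\downarrow0$*. The subgradients in the adjoint system are taken within $C\sqrt h$ of the optimal trajectory, and the system holds up to a residual of that order. For $C^{1,1}$ dynamics and semiconcave $\varphi_i$, the adjoint system is the exact one and (1.6) holds for every choice of supergradients. The constant does not depend on the delays. This would be lost in the standard reduction to a non-delayed system, whose dimension is of order $1/h$.

Two restrictions should be stated. Equality constraints are covered only when relaxed by a tolerance exceeding an explicit constant times $h$. Systems of neutral type are not covered, since they do not satisfy (H) uniformly in $h$.

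The proof combines the rounding lemma of Bárány and Grinberg [2] with the penalization behind the mean value inequality of Clarke and Ledyaev [3]. We apply the latter to a norm whose dual is the sum of the $K$ largest defects. Related rounding arguments have been used to estimate duality gaps [1], errors in mixed-integer control [15], and distances between integer and fractional optima [4].

Section 2 collects the tools. Section 3 proves the main theorem and its superdifferential form. Section 4 identifies situations with no exceptional steps, and Section 5 shows that the estimates are sharp.

We write $\|x\|:=\max_t|x(t)|$ and $\Lambda:=e^{L(t_1-t_0)}$, and $\#S$ is the cardinality of $S$. Vectors $\xi$ carry the norm $\max_j|\xi_j|$, whose dual is $\sum_j|a_j|$. The letter $C$ denotes constants depending only on $n,M,L,\ell,t_1-t_0$, and on the constant $L_1$ of Section 3 when it is present.

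## 2 Tools of Nonsmooth and Combinatorial Analysis

For a locally Lipschitzian $\varphi\colon\mathbb R^d\to\mathbb R$, the *Fréchet subdifferential* is

$$\widehat\partial\varphi(x):=\Big\{x^*\ \Big|\ \liminf_{y\to x}\frac{\varphi(y)-\varphi(x)-\langle x^*,y-x\rangle}{|y-x|}\ge0\Big\}.$$

The *basic subdifferential* $\partial\varphi(x)$ consists of all limits of vectors $x_k^*\in\widehat\partial\varphi(x_k)$ with $x_k\to x$. The *superdifferentials* are $\widehat\partial^+\varphi:=-\widehat\partial(-\varphi)$ and $\partial^+\varphi:=-\partial(-\varphi)$.

We use the following facts from [9, 14]. The mapping $\partial\varphi$ has closed graph and nonempty compact values, bounded in the dual norm by the Lipschitz modulus. It reduces to the gradient for strictly differentiable functions and to the usual subdifferential for convex ones. For locally Lipschitzian functions and affine maps $Ax=A_0x+b$,

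$$\partial(\varphi+\psi)(x)\subset\partial\varphi(x)+\partial\psi(x),\qquad \partial(\varphi\circ A)(x)\subset A_0^*\partial\varphi(Ax). \tag{2.1}$$

Every basic subgradient of $\max_i\psi_i$ at $x$ has the form $\sum_i\lambda_ix_i^*$. Here $x_i^*\in\partial\psi_i(x)$, $\lambda_i\ge0$, $\sum_i\lambda_i=1$, and $\lambda_i=0$ for inactive indices. By (2.1) and (H), the mapping $(p,\xi)\mapsto\partial_\xi^+H(t,p,\xi,u)$ has closed graph.

We also need the multiplier rule [9, Theorem 5.21]. Let $\bar z$ locally minimize $\psi(z)$ subject to $\Psi(z)=0$ and $z\in\Omega$, where $\psi$ and $\Psi$ are locally Lipschitzian and $\Omega$ is closed and convex. Then there is $(\mu,p)\ne0$ with $\mu\ge0$ such that

$$0\in\partial\big(\mu\psi+\langle p,\Psi\rangle\big)(\bar z)+N(\bar z;\Omega), \tag{2.2}$$

where $N$ is the normal cone of convex analysis.

The next lemma is due to Bárány and Grinberg [2]. We include the argument in the form needed.

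**Lemma 2.1** *Let $V_1,\dots,V_N$ be finite families in $\mathbb R^d$, and let $\bar v_s\in\operatorname{co}V_s$. There are $v_s\in V_s$ such that every partial sum $\sum_{s\le k}(v_s-\bar v_s)$ is a sum of at most $d$ vectors, each of which is a difference of two points of some $\operatorname{co}V_s$.*

**Proof.** Call a probability vector *mixed* if it has at least two positive entries. At stage $k$ we construct probability vectors on $V_1,\dots,V_k$, at most $d$ of them mixed, whose means add up to $\sum_{s\le k}\bar v_s$.

To pass from stage $k-1$ to stage $k$, append a probability vector with mean $\bar v_k$. If $d+1$ vectors are now mixed, select two positive entries in each. The $d+1$ differences of the corresponding points are linearly dependent. Shift weight within the selected pairs according to this dependence until some entry vanishes. The sum of the means is unchanged, and no zero entry becomes positive. After finitely many repetitions at most $d$ vectors are mixed.

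After stage $N$, choose each $v_s$ among the points of positive weight. A vector that is not mixed at stage $k$ is never changed later, so its mean equals $v_s$. Hence only the mixed vectors of stage $k$ contribute to the $k$th partial sum. □

Fix a process $\{\bar x(\cdot),\bar u(\cdot)\}$, a finite set $U'\subset U$, and $K\in\mathbb N$. Put

$$\Delta_uf(t,\xi):=f(t,\xi,u)-f(t,\xi,\bar u(t)).$$

For an array $w=(w(t,u))$ indexed by $T\times U'$, let $|w(t)|:=\sum_u|w(t,u)|$ and define the norm

$$\gamma(w):=\max\Big\{\max_t|w(t)|,\ \frac1K\sum_t|w(t)|\Big\}.$$

Let $x_w$ be the solution, with the initial condition (1.3), of the relaxed system

$$x(t+h)=x(t)+hf(t,\xi(t),\bar u(t))+h\sum_{u\in U'}w(t,u)\Delta_uf(t,\xi(t)). \tag{2.3}$$

**Proposition 2.2** *Let $w\ge0$ and $\gamma(w)\le1$. Then $\|x_w-\bar x\|\le2M\Lambda Kh$. Moreover, there is a control differing from $\bar u$ at no more than $K+n+1$ steps whose trajectory $x$ satisfies*

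$$\|x-x_w\|\le2(n+1)M\Lambda h. \tag{2.4}$$

**Proof.** For two arcs satisfying (1.3), let $d(t)$ be their maximal distance up to time $t$. By the discrete Gronwall inequality,

$$d(t)\le A+hL\sum_{s\in T,\ s<t}d(s)\ \text{ for all } t\quad\Longrightarrow\quad d(t_1)\le A\Lambda. \tag{2.5}$$

The velocity in (2.3) is a convex combination of values of $f$, so it is Lipschitzian in $\xi$ with modulus $L$. Along $\bar\xi$ it differs from the velocity of $\bar x$ by at most $2M|w(t)|$. Thus (2.5) applies to $x_w$ and $\bar x$ with $A=2MKh$.

Next apply Lemma 2.1 in $\mathbb R^{n+1}$. At step $t$, take the point $(f(t,\xi_w(t),\bar u(t)),0)$ with weight $1-|w(t)|$ and the points $(f(t,\xi_w(t),u),1)$ with weights $w(t,u)$. The selected points define a control $u(\cdot)$. The last coordinate shows that it differs from $\bar u$ at no more than $\sum_t|w(t)|+n+1\le K+n+1$ steps. The first $n$ coordinates give

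$$\Big|x(t_0)+h\sum_{s<t}f(s,\xi_w(s),u(s))-x_w(t)\Big|\le2(n+1)Mh.$$

So (2.5) applies to $x$ and $x_w$ with $A=2(n+1)Mh$. □

## 3 The Maximum Principle with Boundedly Many Exceptional Steps

Call a feasible process *$q$-optimal* if no feasible process whose control differs from it at no more than $q$ steps has a smaller cost. An optimal process is $q$-optimal for every $q$. Put

$$C_0:=2(n+1)\ell M\Lambda.$$

The adjoint system has the form

$$p(t)=p(t+h)+h\sum_{j=0}^r(a_j+e_j)(t+\tau_j)-\sum_{i:\ \theta_i=t}\lambda_ix_i^*,\qquad t=t_0+h,\dots,t_1, \tag{3.1}$$

with $p(t_1+h)=0$ and $a(t)=e(t)=0$ for $t\ge t_1$. At $t=t_1$ it is the transversality condition. The vectors $a(t)=(a_0(t),\dots,a_r(t))$ play the role of $\partial H/\partial\xi$, and $e(t)$ is a residual.

**Theorem 3.1** *Assume* (H). *Let $K\in\mathbb N$, and let $\{\bar x(\cdot),\bar u(\cdot)\}$ be $(K+n+1)$-optimal for $(P)$. Then there are an arc $\tilde x$ satisfying* (1.3)*, multipliers $\lambda_i\ge0$ with $\sum_{i=0}^m\lambda_i=1$, and a solution $p$ of* (3.1) *with $\|p\|\le C$ for which the following hold.*

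(i) *The subgradients are taken along $\tilde x$:*

$$x_i^*\in\partial\varphi_i(\tilde x(\theta_i)),\qquad a(t)\in\partial_\xi^+H(t,p(t+h),\tilde\xi(t),\bar u(t)).$$

(ii) *The displacement and the residual satisfy*

$$\|\tilde x-\bar x\|\le CKh,\qquad h\sum_{t\in T}\sum_j|e_j(t)|\le CLKh.$$

(iii) *If $i\ge1$ and $\lambda_i>0$, then $\varphi_i(\tilde x(\theta_i))\ge-C_0h$.*

(iv) *The defects* (1.5) *satisfy*

$$\sum_{t\in S}\delta(t)\le2C_0+CK^2h\quad\text{for every } S\subset T\text{ with }\#S\le K. \tag{3.2}$$

**Proof.** Consider the function

$$\Phi(x):=\max\big\{\varphi_0(x(t_1))-\varphi_0(\bar x(t_1)),\ \varphi_1(x(\theta_1)),\dots,\varphi_m(x(\theta_m))\big\}.$$

It is Lipschitzian with modulus $\ell$ in the norm $\|\cdot\|$, and $\Phi(\bar x)=0$. It is nonnegative on all trajectories whose controls differ from $\bar u$ at no more than $K+n+1$ steps.

Fix a finite set $U'\subset U$. Proposition 2.2 gives

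$$\Phi(x_w)\ge-C_0h\quad\text{whenever } w\ge0,\ \gamma(w)\le1. \tag{3.3}$$

Let $\tilde w$ minimize $\Phi(x_w)+2C_0h\gamma(w)$ over this compact set of arrays, and put $\tilde x:=x_{\tilde w}$. The minimized function vanishes at $w=0$. By (3.3) it is at least $C_0h$ where $\gamma(w)=1$. Hence $\gamma(\tilde w)<1$, and $(\tilde x,\tilde w)$ locally minimizes $\Phi(x)+2C_0h\gamma(w)$ subject to (2.3) and $w\ge0$. The first estimate in (ii) follows from Proposition 2.2.

Apply (2.2) to this problem. With $\Delta_uH(t,\xi):=\langle p(t+h),\Delta_uf(t,\xi)\rangle$, its Lagrangian is

$$\mu\Phi(x)+2\mu C_0h\gamma(w)+\sum_{t\in T}\Big[\langle p(t+h),x(t+h)-x(t)\rangle-hH(t,p(t+h),\xi(t),\bar u(t))-h\sum_uw(t,u)\Delta_uH(t,\xi(t))\Big].$$

Each product in the last sum differs from

$$\tilde w(t,u)\Delta_uH(t,\xi(t))+\big(w(t,u)-\tilde w(t,u)\big)\Delta_uH(t,\tilde\xi(t))$$

by a function with strict derivative zero at $(\tilde x,\tilde w)$. We may therefore replace it by this expression and then use (2.1) and the rule for maxima.

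The $x$-components of the resulting inclusion give (3.1), with $\mu\lambda_i$ in place of $\lambda_i$, and with $x_i^*$ and $a(t)$ as in (i). The vector $e(t)$ is a basic supergradient of $\sum_u\tilde w(t,u)\Delta_uH(t,\cdot)$. Consequently

$$\sum_j|a_j(t)|\le L|p(t+h)|,\qquad\sum_j|e_j(t)|\le2L|\tilde w(t)|\,|p(t+h)|. \tag{3.4}$$

Sum (3.1) from $t$ to $t_1$. Each vector $a_j(s)$ and $e_j(s)$ occurs at most once, and only for $s\ge t$. Thus

$$|p(t)|\le\mu\ell+3Lh\sum_{s\in T,\ s\ge t}|p(s+h)|,$$

and so $\|p\|\le\mu\ell\Lambda^3$. In particular $\mu\ne0$, and we normalize $\mu=1$. The second estimate in (ii) follows from (3.4) and $\sum_t|\tilde w(t)|\le K$. If $\lambda_i>0$, the $i$th entry of $\Phi$ is active at $\tilde x$, so (3.3) yields (iii).

The $w$-components of the inclusion read

$$h\Delta_uH(t,\tilde\xi(t))=2C_0h\,\zeta(t,u)+\nu(t,u).$$

Here $\zeta\in\partial\gamma(\tilde w)$, while $\nu$ is normal to the nonnegative orthant and hence $\nu\le0$. Since $\gamma$ is a norm, $\langle\zeta,w\rangle\le\gamma(w)$ for all $w$.

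Take $S\subset T$ with $\#S\le K$ and points $u_t\in U'$, $t\in S$. Let $w$ equal $1$ at the pairs $(t,u_t)$ and $0$ elsewhere. Then $\gamma(w)\le1$, and we obtain

$$\sum_{t\in S}\Delta_{u_t}H(t,\tilde\xi(t))\le2C_0. \tag{3.5}$$

We now remove the restriction to $U'$. Consider the tuples $(\tilde x,\lambda,x^*,a,e,p)$ that satisfy (3.1), (i)–(iii), and $\|p\|\le\ell\Lambda^3$, with the constants just obtained, together with (3.5) for all choices of $S$ and $u_t\in U'$. They form a nonempty compact subset of a finite-dimensional space. Closedness follows from the closed graph properties of Section 2, because (iii) can be written as $\lambda_i(\varphi_i(\tilde x(\theta_i))+C_0h)\ge0$. These sets decrease as $U'$ increases, so they have a common point. For that point (3.5) holds with arbitrary $u_t\in U$.

Finally, replacing $\tilde\xi$ by $\bar\xi$ changes each term in (3.5) by at most $2L\|p\|\,\|\tilde x-\bar x\|\le CKh$. Taking the supremum over the points $u_t$ gives (3.2). □

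A relaxed equality constraint $|\varphi(x(\theta))|\le\eta$ is a pair of inequalities in (1.4). If $\eta>C_0h$, then (iii) shows that at most one of the two multipliers is positive. They therefore cannot cancel each other. For smaller tolerances the theorem remains true but may carry no information.

Balancing the two terms in (3.2) gives the result announced in the introduction.

**Corollary 3.2** *Assume* (H)*, and let $\{\bar x(\cdot),\bar u(\cdot)\}$ be optimal for $(P)$. The multipliers of Theorem 3.1 with $K=\lceil h^{-1/2}\rceil$ have displacement and residual at most $C\sqrt h$ and satisfy* (1.6)*. In particular,*

$$\#\{t\in T\mid\delta(t)>\varepsilon\}\le C/\varepsilon\quad\text{for all }\varepsilon\ge C\sqrt h. \tag{3.6}$$

**Proof.** We have $K^2h\le4$, so any $K$ or fewer defects add up to at most a constant $B$. Since $B\sqrt h\ge B/K$, fewer than $K$ defects can exceed $B\sqrt h$. Their sum is thus at most $B$. This proves (1.6), and (3.6) follows. □

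We next derive a superdifferential form. Suppose that $f$ is differentiable in $\xi$ and that, in the operator norm,

$$\Big\|\frac{\partial f}{\partial\xi}(t,\xi,u)-\frac{\partial f}{\partial\xi}(t,\xi',u)\Big\|\le L_1\max_j|\xi_j-\xi'_j|. \tag{S}$$

By the *exact adjoint system* we mean (3.1) with

$$e\equiv0,\qquad a(t)=\frac{\partial H}{\partial\xi}(t,p(t+h),\bar\xi(t),\bar u(t)). \tag{3.7}$$

**Corollary 3.3** *Assume* (H) *and* (S)*, and let all the functions $\varphi_i-L_1|\cdot|^2$ be concave. Let $\{\bar x(\cdot),\bar u(\cdot)\}$ be optimal for $(P)$. Then for every choice of $x_i^*\in\widehat\partial^+\varphi_i(\bar x(\theta_i))$, $i=0,\dots,m$, there are $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ such that the solution of the exact adjoint system satisfies* (1.6) *and* (3.6)*. If $i\ge1$ and $\lambda_i>0$, then $\varphi_i(\bar x(\theta_i))\ge-C\sqrt h$.*

**Proof.** All trajectories lie within $s_0:=2M(t_1-t_0)$ of $\bar x$. Let $\chi(s)=L_1s^2$ on $[0,s_0]$, and continue $\chi$ by its tangent line. Put

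$$\psi_i(x):=\varphi_i(\bar x(\theta_i))+\langle x_i^*,x-\bar x(\theta_i)\rangle+\chi(|x-\bar x(\theta_i)|).$$

By the concavity assumption, $\psi_i\ge\varphi_i$ within distance $s_0$ of $\bar x(\theta_i)$, with equality at that point. Hence the process is also optimal for the problem with the data $\psi_i$. These functions are smooth and have Lipschitz modulus $\ell+2L_1s_0$.

Apply Theorem 3.1 to that problem with $K=\lceil h^{-1/2}\rceil$, obtaining $\tilde x$, $\lambda$, and $\tilde p$. Conditions (ii) and (iii) give the last assertion.

Let $p$ solve the exact adjoint system with the same $\lambda$ and the prescribed $x_i^*$. We have $|\nabla\psi_i(\tilde x(\theta_i))-x_i^*|\le C\sqrt h$. By (S), the vectors $a(t)$ of the two systems differ in the dual norm by at most $L|\tilde p(t+h)-p(t+h)|+C\sqrt h$. Summing the two systems and using (ii) and the Gronwall inequality gives $\|\tilde p-p\|\le C\sqrt h$.

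Replacing $\tilde p$ by $p$ therefore changes each defect by at most $C\sqrt h$, and any sum of $K$ defects by at most $C$. The proof of Corollary 3.2 now applies. □

Corollaries 3.2 and 3.3 are approximate counterparts of the subdifferential and superdifferential principles of [10]. The maximum in them is taken over the entire control set, whatever the shape of the velocity sets.

## 4 Problems without Exceptional Steps

We now ask when the AMP holds in its classical form $\max_t\delta_h(t)\to0$. Consider a sequence of problems on a fixed interval with $h\downarrow0$, with optimal processes $\{\bar x_h(\cdot),\bar u_h(\cdot)\}$. We assume that $\theta_i=t_1$ for all $i$ and that the constants in (H), and in (S) when it is used, are common to the sequence.

First suppose that $U$ is a metric space, that $r$, $f$, and $c$ do not depend on $h$, and that $f$ and $c$ are uniformly continuous. We use the properness condition of [8, 11] in the following form. For each $q\in\mathbb N$ there are numbers $\sigma_h\to0$ such that, for every $t\in T$, the control $\bar u_h$ stays within $\sigma_h$ of $\bar u_h(t)$ either on the $q$ steps following $t$ or on the $q$ steps preceding it.

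**Corollary 4.1** *Under these assumptions and* (H)*, if the controls $\bar u_h$ are proper, then the multipliers of Corollary 3.2 satisfy $\max_t\delta_h(t)\to0$.*

**Proof.** The one-step increments of $\bar\xi_h$ tend to zero uniformly. By (3.1), (3.4), and (ii), so do those of $p_h$ on $\{t_0+h,\dots,t_1\}$. Hence, for fixed $q$, every $t$ has $q$ neighboring steps with defect $\delta_h(t)+o(1)$, uniformly in $t$. Since $K\to\infty$ and $K^2h\le4$, estimate (3.2) gives $\limsup_h\max_t\delta_h(t)\le C/q$. Now let $q\to\infty$. □

Thus proper controls satisfy the classical AMP, with the nearby subgradients of Theorem 3.1, even for nonsmooth dynamics.

For the remaining two results we assume (S), and the dynamics may vary with $h$. We need the increment formula of [10] with a remainder estimate. Let $p$ solve the exact adjoint system with $p(t_1)=-x^*$. Since $p$ is linear in $x^*$, the identity

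$$\langle x^*,v_h(t,u)\rangle=-\langle p(t+h),\Delta_uf(t,\bar\xi_h(t))\rangle\quad\text{for all } x^* \tag{4.1}$$

defines vectors $v_h(t,u)$ with $|v_h(t,u)|\le2M\Lambda$.

Change the control at $q$ distinct steps $s_k$ to values $u_k$, and let $x$ be the new trajectory. Then

$$x(t_1)-\bar x_h(t_1)=h\sum_{k=1}^qv_h(s_k,u_k)+O(q^2h^2). \tag{4.2}$$

Indeed, $y:=x-\bar x_h$ satisfies $\|y\|\le2M\Lambda qh$ by (2.5), and

$$y(t+h)-y(t)=h\Big[\Delta_{u(t)}f(t,\bar\xi_h(t))+\frac{\partial f}{\partial\xi}(t,\bar\xi_h(t),\bar u_h(t))\big(\xi(t)-\bar\xi_h(t)\big)+\rho(t)\Big].$$

Here $|\rho(t)|\le2L\|y\|$ at the changed steps and $|\rho(t)|\le L_1\|y\|^2$ at the others. Multiplying by $p(t+h)$ and summing by parts cancels the linear terms and gives (4.2).

The next theorem identifies the terminal costs for which exceptional steps never occur. We allow an integral cost by adding a state variable $x_{n+1}$.

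**Theorem 4.2** *Let $\varphi\colon\mathbb R^n\to\mathbb R$ be Lipschitzian, and let $\bar z\in\mathbb R^n$. The following are equivalent.*

(a) *Consider any sequence of free-endpoint problems with $h\downarrow0$, cost $\varphi(x(t_1))+x_{n+1}(t_1)$, and dynamics satisfying* (H) *and* (S) *with common constants. For all optimal processes with $\bar x_h(t_1)\to\bar z$, there are $x_h^*\in\partial\varphi(\bar z)$ such that the exact adjoint trajectories with $p_h(t_1)=-(x_h^*,1)$ satisfy $\max_t\delta_h(t)\to0$.*

(b) *The function $\varphi$ satisfies the one-sided Zygmund condition*

$$\limsup_{z\to\bar z,\ v\to0}\frac{\varphi(z+v)+\varphi(z-v)-2\varphi(z)}{|v|}\le0. \tag{4.3}$$

**Proof.** Assume (b). It suffices to show that each subsequence has a further subsequence along which a single $x^*\in\partial\varphi(\bar z)$ works.

Put $z_h:=\bar x_h(t_1)$. By the Arzelà–Ascoli theorem, we may assume that

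$$\psi_h(v):=\frac{\varphi(z_h+hv)-\varphi(z_h)}{h}$$

converges locally uniformly to a Lipschitzian function $\psi$ with $\psi(0)=0$. By (4.3), $\psi$ is midpoint concave and hence concave.

Suppose that $\psi$ is differentiable at $v^0$, and let $\sigma>0$. The function $\psi-\langle\nabla\psi(v^0),\cdot\rangle+\sigma|\cdot-v^0|$ has a strict local minimum at $v^0$. With $\psi_h$ in place of $\psi$, it therefore has local minimizers $v^h\to v^0$. By (2.1), the distance from $\nabla\psi(v^0)$ to $\partial\varphi(z_h+hv^h)$ is at most $\sigma$. Letting $h\downarrow0$ and then $\sigma\downarrow0$ gives $\nabla\psi(v^0)\in\partial\varphi(\bar z)$.

Let $x^*$ be a limit of such gradients at points tending to $0$. Then $x^*\in\partial\varphi(\bar z)$, and concavity gives $\psi(v)\le\langle x^*,v\rangle$ for all $v$.

Write $v_h(t,u)=(v',v'')\in\mathbb R^n\times\mathbb R$. Optimality and (4.2) with $q=1$ yield $\psi_h(v')+v''\ge-O(h)$. Hence $\langle x^*,v'\rangle+v''\ge-o(1)$, uniformly in $(t,u)$. By (4.1), this means that $\max_t\delta_h(t)\to0$.

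Conversely, suppose that (b) fails. Choose $z\to\bar z$ and $v\to0$ along a sequence on which the quotient in (4.3) is at least some $\kappa>0$. On the interval $[0,1]$ take $h:=1/\lceil1/|v|\rceil$, so that $h\le|v|\le2h$. Let the initial state be $(z,0)$, let $U=\{-1,0,1\}$, and put

$$f(0,u):=h^{-1}\big(uv,\ \varphi(z)-\varphi(z+uv)\big),\qquad f(t,u):=0\ \text{ for } t>0.$$

These dynamics are uniformly bounded and independent of the state. All controls have cost $\varphi(z)$, so $\bar u\equiv0$ is optimal. For every $x^*\in\mathbb R^n$, the average of the values of $H$ at $t=0$ and $u=\pm1$ equals

$$\frac{\varphi(z+v)+\varphi(z-v)-2\varphi(z)}{2h}\ge\frac\kappa2,$$

while the value at $u=0$ is zero. Thus $\delta_h(0)\ge\kappa/2$, and (a) fails. □

Condition (4.3) holds for $C^1$ functions and for semiconcave ones. It also holds at $0$ for $\varphi(z)=z\sin\log\log(1/|z|)$, whose derivative is bounded, even, and slowly varying near $0$. That function has no Fréchet supergradient at $0$. So the classical AMP extends beyond the reach of superdifferential conditions. Note that the necessity proof uses dynamics depending on $h$.

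We turn to endpoint inequalities, with fixed $C^1$ functions $\varphi_0,\dots,\varphi_m$ and bounded endpoints $\bar x_h(t_1)$. Put

$$g_h(t,u):=\big(\langle\nabla\varphi_i(\bar x_h(t_1)),v_h(t,u)\rangle\big)_{i=0}^m\in\mathbb R^{m+1}.$$

Call $z\in\mathbb R^{m+1}$ *recurrent* if, for each neighborhood $O$ of $z$, the number of steps $t$ with $g_h(t,U)\cap O\ne\emptyset$ tends to infinity. Let $R$ be the set of $z$ for which both $z$ and $-z$ are recurrent. The following criterion is close in spirit to Gomory's group relaxation of integer programs [6].

**Theorem 4.3** *In this setting, assume* (H) *and* (S)*, and suppose that the additive group generated by $R$ is a dense subset of a hyperplane $\Pi\subset\mathbb R^{m+1}$. Then $\Pi$ has a normal $\lambda\ge0$ with $\sum_i\lambda_i=1$. The exact adjoint trajectories with $p_h(t_1)=-\sum_i\lambda_i\nabla\varphi_i(\bar x_h(t_1))$ satisfy*

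$$\max_t\delta_h(t)\to0,\qquad\lambda_i\varphi_i(\bar x_h(t_1))=o(h),\quad i=1,\dots,m.$$

**Proof.** Every $z\in\Pi$ can be approximated by a finite sum of recurrent vectors. For small $h$, these vectors can be approximated by values of $g_h$ at distinct steps, avoiding any one prescribed step. By (4.2), for each $\sigma>0$ and all small $h$ we can therefore change the control so that $(\varphi_0,\dots,\varphi_m)$ changes by $hz'$ with $|z'-z|<\sigma$. A further change at the prescribed step $t$ adds $hg_h(t,u)+o(h)$.

By optimality, $\Pi$ contains no vector whose components are all negative. Separation gives the normal $\lambda$. By (4.1),

$$\delta_h(t)=\sup_u\big(-\langle\lambda,g_h(t,u)\rangle\big).$$

Let $\mathbf 1:=(1,\dots,1)$. If $\max_t\delta_h(t)$ does not tend to zero, then along a subsequence $g_h(s_h,u_h)\to z^0$ with $\langle\lambda,z^0\rangle<0$. Take $z:=\langle\lambda,z^0\rangle\mathbf 1-z^0\in\Pi$ and add the change at $s_h$. For small $\sigma$ all the functions $\varphi_i$ decrease, contrary to optimality.

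Finally, suppose that $\lambda_i>0$ and $\varphi_i(\bar x_h(t_1))\le-2\kappa h$ along a subsequence, where $i\ge1$ and $\kappa>0$. Let $b_i$ be the $i$th unit vector, and take $z:=\kappa(b_i-\lambda_i\mathbf 1)\in\Pi$. The corresponding change preserves the $i$th constraint and decreases all the other functions, including the cost. This is again a contradiction. □

Switchings supply elements of $R$. Suppose that the data are as in Corollary 4.1. Let $\bar u_h$ equal $u'$ on a run of steps just before $s_h$ and $u''$ on a run starting at $s_h$, both lengths tending to infinity. If $g_h(s_h,u')\to z$, then prolonging one run or the other shows that $z\in R$.

By Kronecker's theorem, almost every $(m+1)$-tuple of vectors in a hyperplane of $\mathbb R^{m+1}$ generates a dense subgroup of it, while no $m$-tuple does when $m\ge1$. The criterion is thus suited to controls with more switchings than active constraints.

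## 5 Sharpness of the Estimates

Both examples concern the non-delayed system

$$x(t+h)=x(t)+hu(t),\qquad x(0)=0\in\mathbb R^2,\qquad t_1=1,\qquad h=1/N,$$

with odd $N\ge3$. Here $L=0$, so the residual vanishes and $p$ is constant.

**Example 5.1** (*the threshold and the displacement*). Let $U=\{0,1\}\times[-1,1]$, and put

$$\varphi_0(x)=-x_1-\tfrac12\omega(x_2),\qquad\varphi_1(x)=x_1+\omega(x_2)-\tfrac12.$$

We take either $\omega(s)=s^2$, continued by its tangents outside $[-1,1]$, or $\omega(s)=|s|/J$ with $1\le J\le N$.

Feasible endpoints satisfy $x_1\le(1-h)/2$ and $\varphi_0\ge-x_1/2-1/4$. An optimal control is therefore obtained by taking $\bar u_1=1$ at $(N-1)/2$ steps and $\bar u_2\equiv s$, where $\omega(s)=h/2$ and $0<s\le1/2$. For $\lambda_0+\lambda_1=1$ we have

$$p=\Big(\lambda_0-\lambda_1,\ \tfrac12\omega'(s)(\lambda_0-2\lambda_1)\Big),\qquad|\lambda_0-\lambda_1|+|\lambda_0-2\lambda_1|\ge\tfrac13.$$

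If $|\lambda_0-\lambda_1|\ge1/6$, the first control coordinate gives a defect of at least $1/6$ at $(N-1)/2$ or more steps. Otherwise the second coordinate gives a defect of at least $\omega'(s)/24$ at every step. So, for all multipliers,

$$\delta(t)\ge\omega'(s)/24\quad\text{at no fewer than }(N-1)/2\text{ steps}.$$

For $\omega(s)=s^2$ we have $\omega'(s)=\sqrt{2h}$, and the data do not depend on $h$. Hence the threshold $\sqrt h$ in Corollary 3.3 cannot be replaced by $o(\sqrt h)$. In Corollary 3.2, the threshold and the displacement cannot both be $o(\sqrt h)$.

For $\omega(s)=|s|/J$, the data are affine within distance $s=Jh/2$ of the optimal endpoint. With any smaller displacement, the $K$ largest defects add up to at least $K/(24J)$, provided that $K\le(N-1)/2$. Take $K\le h^{-1/2}$ and $J=K/A$ with $A$ large. This shows that the displacement $CKh$ in Theorem 3.1 cannot be replaced by $o(Kh)$.

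**Example 5.2** (*the number of exceptional steps*). Let

$$U=\{(1,1)\}\cup\{(2s,s)\mid0\le s\le\tfrac14\},\qquad\varphi_0(x)=-x_2,\qquad\varphi_1(x)=x_1-\tfrac12.$$

Suppose that a control uses $(1,1)$ at $k$ steps and $(2s_t,s_t)$ at the others. The constraint reads $k+2\sum_ts_t\le N/2$. The quantity to be maximized is $k+\sum_ts_t$, which is at most $k/2+N/4$. Thus the optimal controls are exactly those with

$$k=(N-1)/2,\qquad\sum_ts_t=\tfrac14.$$

For $\lambda_0+\lambda_1=1$, put $d:=\lambda_0-\lambda_1$. Then $p=(-\lambda_1,\lambda_0)$, and $H$ takes the values $0$, $d$, and $s(3d-1)/2$ at $(0,0)$, $(1,1)$, and $(2s,s)$, respectively. At each step where the control equals $(2s_t,s_t)$, it follows that

$$\delta(t)\ge\max\{0,d\}-\tfrac12s_t(3d-1)\ge\tfrac12s_t.$$

Consequently, every nonnegative sequence with sum $1/8$ and at most $(N+1)/2$ nonzero terms is a lower bound for the defects of some optimal control, whatever multipliers are chosen. In particular, for each integer $1\le J\le(N+1)/2$ there is an optimal control with $J$ defects of size at least $1/(8J)$.

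The count $C/\varepsilon$ in (3.6) therefore has the correct order at every scale, already for one fixed linear problem. The case $J=1$ exhibits the kind of failure of the classical AMP found in [11]. By Theorem 3.1, under (H) any such failure is confined to boundedly many steps.
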